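# Silence-based EEE Coalescing: Techniques and Two-Moment Limits for Renewal Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sleeping Energy Efficient Ethernet (EEE) interface is normally woken by a timer or by a frame counter. This paper asks whether any other signal is needed to reach the largest energy savings compatible with given traffic moments. We consider GI/G/1 traffic with given rate, load and variance, and FIFO interfaces that sleep whenever their buffer empties. Maximizing over all such traffic and all causal wake-up rules, we determine the longest average sleeping period under a target average delay $\tau$, up to an error that vanishes as $\tau\to\infty$. The answer changes form at a critical load, numerically about 6.45%. Above it, a frame counter followed by a short wait attains the limit. Below it, timers and counters fall short, and the limit is attained by waking up when the traffic falls silent. We also prove a bound valid for every $\tau$, with a cube-root term whose constant is sharp to within 1% for large delays and sufficiently light loads. These results replace the previously published two-moment bound, which does not hold in general.

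## I. Introduction

EEE interfaces save energy in a low power idle (LPI) mode, but each visit to that mode is paid for with two transitions. Frame coalescing spreads this cost over many frames by postponing the wake-up [2]. Time-based coalescers wait for a timer started by the first frame, and size-based coalescers wait for a given number of frames.

Herrería-Alonso et al. [1] compared both families with a bound that depends only on the target delay and on the means and variances of the traffic. They concluded that more elaborate coalescers have little to offer at moderate delays. This leaves two questions open. Which traffic with those moments allows the longest sleep? And are timers and counters enough to obtain it?

This paper answers both for large target delays in the GI/G/1 model of [1]. Let $\lambda$ be the arrival rate, $\rho\in(0,1)$ the load and $\sigma^2>0$ the sum of the variances of interarrival and service times. Let $L$ be the average sleeping period plus the two transition times. Let $L^*(\tau)$ be its supremum over all traffic with these parameters and all causal coalescers with average queuing delay at most $\tau$. We prove that

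$$
\lim_{\tau\to\infty}\bigl(L^*(\tau)-2\tau\bigr)=\frac{1-\rho}{\lambda}+\lambda\sigma^2\max\{\kappa_1,\kappa_2\},\qquad \kappa_1=\frac{2-\rho}{1-\rho},\tag{1}
$$

where $\kappa_2$ is the function of $\rho$ given in (13). It exceeds $\kappa_1$ exactly below a critical load, and it grows as $\sqrt{3/(8\rho)}$ when $\rho\to0$. Conventional coalescers cannot exceed the coefficient $\kappa_1$ on any of this traffic. The coefficient $\kappa_2$ is reached by adding an inactivity timer, on traffic with rare pauses of length proportional to $\tau$.

Our second contribution holds for every target delay. With $\nu=\lambda\sigma^2/(1-\rho)$, every coalescer that meets the target satisfies

$$
L\le 2\tau+\frac{1-\rho}{\lambda}+2\nu+\Bigl(\frac94\,\nu^2L\Bigr)^{1/3}.\tag{2}
$$

If $\tau\to\infty$ and $\rho=o(\tau^{-2/3})$, with $\lambda$ and $\sigma$ fixed, the inactivity timer obtains over 99% of the last term on suitable traffic.

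Section II discusses earlier work and Sect. III sets up the model. Sections IV and V analyze the two techniques that attain the limits. The bounds are proved in Sect. VI and examined in Sect. VII. Sections VIII and IX give recommendations and conclusions.

## II. Related Work

### A. EEE Coalescing

A GI/G/1 model of time-based and size-based coalescing was developed in [3], and rules for configuring the two techniques jointly appear in [4]. The closest work is [1], which adapts the parameters in every cycle and proposes a two-moment bound on the sleeping period. We use its model and its energy formula. Section VII-B shows that a plain timer can exceed its bound.

Inactivity timers are not new: network adapters use them to moderate interrupts [5]. The contribution here is to identify when they are needed to reach the energy limit.

### B. Queueing Models and Bounds

For Poisson arrivals, queue thresholds are the classical optimal way to control a removable server from its queue length [6], [7]. Lu, Ren and Liu [8] recently compared them with clairvoyant batching. For renewal arrivals, Heyman and Marshall [9] bounded the cost rate and the optimal policy, mainly under an increasing failure rate. Hong and Scully [10] treat setup times and general vacations with bounds that depend on the largest mean residual interarrival time. Two moments do not control that quantity, and it diverges along the traffic of Sect. V.

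Two-moment extremal problems have a long history for queues that never sleep [11], [12]. From that literature we borrow the idea of placing the variance in rare, large values. Our delay identities are of the same kind as those of Marshall [13] and of Wei, Çetinkaya and Cline [14]. We know of no earlier solution of the joint extremal problem over traffic and wake-up rules.

## III. Energy Consumption and Delay Models

We measure time in units of $1/\lambda$. Interarrival times $I_k$ and service times $S_k$ are independent i.i.d. sequences with means $1$ and $\rho$, whose variances add up to $\sigma^2$. Put

$$
X_k=I_k-S_k,\qquad \delta=EX=1-\rho,\qquad \nu=\sigma^2/\delta,\qquad c=\delta+\nu=EX^2/\delta .
$$

Frames are sent in FIFO order, and the interface goes to sleep whenever its buffer empties. Entering and leaving the LPI mode take fixed times $T_{\rm s}$ and $T_{\rm w}$, and the first transition cannot be interrupted.

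Number the frames of a coalescing cycle from 1, with arrival times $a_1=0$ and $a_{k+1}=a_k+I_k$. Write $Y_k=\sum_{j\le k}X_j$ and $U_k=\sum_{j\le k}S_j$. The wake-up is ordered at a time $\theta\in[a_N,a_{N+1}]$, with $N\ge1$ frames queued. The first frame waits $W_{\rm f}=\theta+T_{\rm w}$, and $R=a_{N+1}-\theta$ is the time from the order to the next arrival.

Let $\mathcal F_k$ contain the earlier cycles, the random choices of the coalescer and $(I_j,S_j)_{j\le k}$. Causality implies that $N$ is a stopping time and that $\theta$ is $\mathcal F_N$-measurable. A coalescer may therefore know the traffic distribution, inspect frame sizes and adapt between cycles. We assume steady state: the cycles are stationary and ergodic, with finite mean size and finite average delay $\overline W$.

Frame $k$ waits $W_k=W_{\rm f}-Y_{k-1}$. The cycle contains $M=\min\{k:Y_k>W_{\rm f}\}$ frames and is followed by an empty period $T_{\rm e}=Y_M-W_{\rm f}\le X_M$. Since $Y_k\le a_N\le W_{\rm f}$ for $k<N$, we have $M\ge N$, and $M$ is a stopping time.

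### A. Energy Consumption

By Wald's identity,

$$L=\overline T_{\rm off}+T_{\rm s}+T_{\rm w}=E[W_{\rm f}+T_{\rm e}]=\delta\,EM,$$

where $\overline T_{\rm off}$ is the average time in the LPI mode per cycle. If $\varphi_{\rm off}$ is the relative power of that mode, the relative energy consumption is [1], [3]

$$
\varphi=1-(1-\varphi_{\rm off})(1-\rho)\Bigl(1-\frac{T_{\rm s}+T_{\rm w}}{L}\Bigr).\tag{3}
$$

Minimizing energy thus amounts to maximizing $L$.

We will use Lorden's inequality [15]. If a random walk has i.i.d. steps $\xi$ with positive mean, its mean overshoot on first exceeding any level $w\ge0$ is at most $E\xi^2/E\xi$. For the walk $Y_k$, this and Wald's identity give

$$
E[\text{overshoot}]\le c,\qquad E[\text{number of steps}]\le (w+c)/\delta.\tag{4}
$$

### B. Average Queuing Delay

The average delay is $\overline W=E\sum_{k\le M}W_k/EM$. We first check that $EM^2<\infty$. Choose $x>0$ with $E\min(X,x)>0$ and let $M_n=\min(M,n)$. Then

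$$
\sum_{k\le M}W_k\ge\sum_{k\le M_n}(W_k-W_{M_n})=\sum_{j<M_n}jX_j\ge\sum_{j\le M_n}j\min(X_j,x)-xM_n .
$$

The event $\{j\le M_n\}$ is independent of $X_j$, so taking expectations bounds $EM_n^2$ uniformly in $n$.

Next, $W_k=\sum_{j=k}^MX_j-T_{\rm e}$, so $\sum_kW_k=\sum_{j\le M}jX_j-MT_{\rm e}$. Its mean is $\delta E[M(M+1)]/2-E[MT_{\rm e}]$. Hence the excess $\Delta=L-2\overline W$ satisfies

$$
\Delta=\frac{2\delta E[MT_{\rm e}]-\delta^2\operatorname{Var}M}{L}-\delta.\tag{5}
$$

A second form of this identity separates what happens before and after the wake-up order. Define

$$
D_k=\delta k-Y_k,\qquad Z=W_{\rm f}+D_N,\qquad h(t)=t_+^2+2Lt_+,
$$

where $t_+=\max(t,0)$. The numerator in (5) equals $E[h(T_{\rm e})-(\delta M-T_{\rm e}-L)^2]$. Also, $\delta M-T_{\rm e}=Z+(D_M-D_N)$. The martingale increment $D_M-D_N$ is orthogonal to $Z-L$ and has second moment $\sigma^2(EM-EN)$. Therefore

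$$
\Delta=\frac{E[h(T_{\rm e})-(Z-L)^2]}{L}-\sigma^2\,\frac{EM-EN}{L}-\delta.\tag{6}
$$

The definitions also give

$$
Z=N+(U_N-\rho N)-R+T_{\rm w},\qquad L=EN-ER+T_{\rm w}+ET_{\rm e}.\tag{7}
$$

Finally, $M=N$ exactly when $R>T_{\rm w}+U_N$. On that event $Z=\delta N-T_{\rm e}$, so

$$
T_{\rm e}=R-T_{\rm w}-U_N,\qquad h(T_{\rm e})-(Z-L)^2=2\delta NT_{\rm e}-(L-\delta N)^2.\tag{8}
$$

### C. Meeting the Target Delay

Each construction below has an integer threshold $Q$ with $|Q-2\tau|\le\tau^{3/4}$, and its traffic does not depend on $Q$. All estimates are uniform in this range. They give $2\overline W=Q+O(\tau^{2/3})$, and they show that consecutive thresholds have values of $L$ that differ by $O(\tau^{1/3})$.

For large $\tau$, two consecutive thresholds therefore have delays on either side of $\tau$. Choosing between them with a suitably biased coin in each cycle gives $\overline W=\tau$. Both $L$ and $\overline WL$ are linear in the bias, so the mixture satisfies

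$$
\Delta\ge\min(\Delta_1,\Delta_2)-\frac{(L_1-L_2)^2}{4L}=\min(\Delta_1,\Delta_2)-o(1).\tag{9}
$$

It is thus enough to compute $\Delta$ for a fixed threshold. In all the constructions $\theta>T_{\rm s}$ once $\tau$ is large.

## IV. Aligned Size-based Coalescing

An *aligned* coalescer has a threshold $Q$ and a step $d$. After the $Q$-th arrival, it orders the wake-up at the first instant that makes $W_{\rm f}$ a multiple of $d$.

Consider trains of back-to-back frames separated by pauses of fixed length. Precisely, let $S=\rho$, and let $I=\rho+c$ with probability $\delta/c$ and $I=\rho$ otherwise. Then $X\in\{0,c\}$ has mean $\delta$ and variance $\sigma^2$.

Take $d=c$. The walk $Y_k$ lands exactly on $W_{\rm f}$ before exceeding it, so $T_{\rm e}=c$. Both $N-Q$ and $R$ are bounded, and (7) gives $L=Q+O(1)$ and $Z-L=O(1)$. In particular, $(EM-EN)/L\to\rho/\delta$. Substituting in (6),

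$$
\Delta\longrightarrow 2c-\rho\nu-\delta=\delta+\kappa_1\sigma^2.\tag{10}
$$

## V. Silence-based Coalescing

A *silence-based* coalescer adds a lower threshold $Q_0\le Q$ to the aligned one. It also orders the wake-up if at least $Q_0$ frames are queued and one time unit has passed since the last arrival. The aim is to send the backlog during a pause and to sleep through the rest of that pause with no frame waiting.

In this section $S=\rho$. The interarrival time is $b+G$ with a small probability $p$, in which case we call it a pause, and $b$ otherwise. The required moments are obtained with

$$
p(1-p)G^2=\sigma^2,\qquad b=1-pG.
$$

We will have $\rho<b<1<b+G$ for large $\tau$, and we take $d=b-\rho$. Thus $N$ is the first $k\ge Q_0$ for which $I_k$ is a pause, capped at $Q$.

### A. Fixed Load

Define

$$
\begin{aligned}
q_r(n,g)&=2\delta n(g-rn)-(1-\delta n)^2,\\
A(g)&=\int_0^1q_\rho(n,g)_+\,dn,\\
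B(g)&=\frac1\delta\int_0^\rho\bigl[(g-w)_+^2+2(g-w)_+\bigr]dw .
\end{aligned}\tag{11}
$$

Here $A$ will account for pauses that start while the interface sleeps, and $B$ for those that start while it transmits. For $0\le n\le1$, writing $1-\delta n=\rho+\delta(1-n)$ gives

$$
q_\rho\le2\delta n(g-\rho)-\delta^2(1-n)^2,\qquad \partial_nq_\rho\ge2\delta(g-\rho).\tag{12}
$$

Also, $q_\rho(0,g)=-1$. Hence, within $[0,1]$, $q_\rho$ is positive exactly on an interval $(n_0,1]$ with $n_0>0$. If this interval is empty we put $n_0=1$. Otherwise $g>\rho$.

Fix $g>0$ and choose $G=2\tau g$ and $Q_0=\lceil n_0Q\rceil$. Then $pQ^2\to\sigma^2/g^2$ and $b=1-O(1/\tau)$. As $P(N<Q)=O(1/\tau)$, we have $EN=Q+O(1)$ and $ER=O(1)$. By (4) and (8), $ET_{\rm e}\le ER+c$. So (7) gives $L=Q+O(1)$ and $E(Z-L)^2=O(\tau)$, and (6) gives $\Delta=O(1)$.

We now bound the first fraction in (6) from below. On $\{N=Q\}$ we have $Z-L=-I_Q+O(1)$, so the negative term contributes only $O(1/\tau)$ there. We count three disjoint kinds of cycles. All the remaining ones have $N=Q$ and $h(T_{\rm e})\ge0$.

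1. *No pause.* With probability tending to one, none of the first $\lceil2Q/\delta\rceil$ interarrival times is a pause. Alignment then gives $T_{\rm e}=d\to\delta$. The contribution tends to $2\delta$.

2. *Early wake-up.* For $Q_0\le k<Q$, the event $\{N=k\}$ has probability $p(1-o(1))$. On it, $R-T_{\rm w}-U_N=gQ-\rho k+o(Q)>0$. By (8), the integrand is $Q^2q_\rho(k/Q,g)+o(Q^2)$. Summing over $k$, the contribution tends to $\sigma^2A(g)/g^2$.

3. *Pause during transmission.* For $1\le j\le\rho(Q-1)/\delta$, the first pause is $I_{Q+j}$ with probability $p(1-o(1))$. Frame $Q+j$ then belongs to the cycle and waits $\rho Q-\delta j+O(1)$. Since $h(T_{\rm e})\ge h(X_{Q+j}-W_{Q+j})$, summing over $j$ gives at least $\sigma^2B(g)/g^2-o(1)$.

The other two terms of (6) tend to $-\rho\nu-\delta$. As $g$ was arbitrary,

$$
\liminf_{\tau\to\infty}(L^*-2\tau)\ge\delta+\kappa_2\sigma^2,\qquad
\kappa_2=\sup_{g>0}\frac{A(g)+B(g)}{g^2}-\frac\rho\delta.\tag{13}
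$$

### B. Vanishing Load

Now keep $\sigma$ fixed and let $\rho=o(\tau^{-2/3})$. Put

$$
\alpha=1-e^{-3/2},\quad \beta=1-3e^{-3/2}-e^{-3},\quad p=\Bigl(\frac{\beta}{\sigma\alpha\tau}\Bigr)^{2/3},\quad Q_0=Q-\Bigl\lfloor\frac3{2p}\Bigr\rfloor .
$$

Then $G\sim\sigma/\sqrt p$ has order $\tau^{1/3}$. The bounded variable $p(N-Q_0)$ converges in distribution to the minimum of $3/2$ and a unit exponential variable. Hence $P(N<Q)\to\alpha$ and $p^2\operatorname{Var}N\to\beta$.

Both $R$ and $T_{\rm e}$ are at most $G+1$, so (7) gives $L=EN+O(G)$ and $E(Z-L)^2\sim\beta/p^2$. On $\{N<Q\}$, (8) gives $T_{\rm e}=G-o(G)$. Substituting in (6), we get $\Delta=O(\tau^{1/3})$ and

$$
\Delta\ge\frac{2\sigma\alpha}{\sqrt p}-\frac{\beta}{2\tau p^2}-o(\tau^{1/3})
=\Bigl(\frac32\Bigl(\frac{\alpha^4}{\beta}\Bigr)^{1/3}-o(1)\Bigr)(\sigma^4\tau)^{1/3}.\tag{14}
$$

The constant $\frac32(\alpha^4/\beta)^{1/3}$ exceeds $1.635$.

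## VI. Lower Bounds for Energy Consumption Given Two Traffic Moments

### A. Large Target Delays

Fix $\rho$ and $\sigma$. Take any sequence of traffic distributions and coalescers with $\overline W\le\tau\to\infty$. We may assume $L\ge2\tau$, so that $\Delta\ge L-2\tau\ge0$. The error terms below do not depend on the distribution or on the coalescer.

Wald's identities give $ET_{\rm e}^2\le E\sum_{k\le M}X_k^2=cL$. Since $EN\le L/\delta$, they also show that $ER^2$, $ED_N^2$ and $E(U_N-\rho N)^2$ are $O(L)$. From (6) and $\Delta\ge0$ we get $E(Z-L)^2\le Eh(T_{\rm e})=O(L^{3/2})$. Then (7) and $W_{\rm f}=Z-D_N$ yield

$$
EN=L+O(\sqrt L),\qquad E(N-L)^2+E(W_{\rm f}-L)^2=O(L^{3/2}).\tag{15}
$$

We next separate short and long steps of the walk. Since $\int_0^\infty x^2P(X>x)\,dx/x\le EX^2/2$, there is a cutoff $K\in[L^{1/3},L^{2/3}]$ with

$$K^2P(X>K)=O(1/\log L).$$

Let $\tilde X=X\mathbf 1_{\{X\le K\}}$ and $v=E[X^2;X>K]$. Then $E\tilde X=\delta-O(1/K)$ and $E\tilde X^2=\delta^2+\sigma^2-v$. In particular, $v\le\sigma^2+o(1)$.

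By (6) and (15),

$$
\Delta\le J_1+J_2+J_3-\rho\nu-\delta+o(1),\tag{16}
$$

where

$$
\begin{aligned}
J_1&=L^{-1}E[h(T_{\rm e})-(Z-L)^2;\ M=N],\\
J_2&=L^{-1}E[h(T_{\rm e});\ M>N,\ X_M\le K],\\
J_3&=L^{-1}E[h(T_{\rm e});\ M>N,\ X_M>K].
\end{aligned}
$$

*1) Cycles with no arrival after the wake-up order.* Fix $0<r<\rho$. On $\{M=N=k\}$, (8) gives $T_{\rm e}\le X_k-U_{k-1}$.

For $u>0$ we have $Ee^{-uS}\le\exp(-u\rho+u^2(1+\sigma^2)/2)$. Chernoff's bound therefore makes $P(U_{k-1}<rk)$ exponentially small in $k$. On that event the integrand of $J_1$ is at most $2k(X_k)_+$, so these events contribute $O(1/L)$ in total.

Otherwise the integrand is at most $L^2q_r(k/L,X_k/L)_+$. Since $\{N\ge k\}$ is independent of $X_k$,

$$
J_1\le\sum_{k\ge1}P(N\ge k)\;L\,E\,q_r(k/L,X/L)_++o(1).\tag{17}
$$

As $q_r(n,g)\le g^2/(2r)$, the factor multiplying each probability is $O(1/L)$. By (15), the terms with $k>L$ add up to $o(1)$.

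For $n\le1$, positivity of $q_r$ requires $g>\rho^2/2$. Hence $q_r(n,g)_+/g^2$ is Lipschitz in $(n,r)\in[0,1]\times[0,\rho]$, uniformly in $g$. The remaining Riemann sum is therefore at most $L^2EA(X/L)+O(\rho-r)+O(1/L)$. For large $L$, $A(X/L)$ vanishes when $X\le K$. Since $r$ can be arbitrarily close to $\rho$,

$$
J_1\le L^2E[A(X/L);X>K]+o(1).\tag{18}
$$

*2) Cycles ended later by a short step.* For $y\ge0$, let $\zeta_y$ be the first $k$, if any, with $N<k\le M$ and $W_k\le y$. The event $\{\zeta_y=k\}$ belongs to $\mathcal F_{k-1}$. From that index on, the steps form a fresh random walk, and the cycle ends when this walk exceeds $W_{\zeta_y}$. By (4), that takes at most $(y+c)/\delta$ steps on average.

On the event defining $J_2$, the index $\zeta_K$ exists and $T_{\rm e}\le K$. If no step from $\zeta_K$ to $M$ exceeds $K$, then $T_{\rm e}$ is also the overshoot of the walk with steps $\tilde X$. The probability that some such step exceeds $K$ is at most $P(X>K)(K+c)/\delta$. Lorden's inequality for $\tilde X$ and the choice of $K$ give

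$$
J_2\le\Bigl(2+\frac KL\Bigr)\Bigl(\frac{E\tilde X^2}{E\tilde X}+\frac{K(K+c)P(X>K)}{\delta}\Bigr)
=2\delta+\frac{2(\sigma^2-v)}\delta+o(1).\tag{19}
$$

*3) Cycles ended later by a long step.* Let $\Gamma(y)$ be the mean number of indices $N<k\le M$ with $W_k\le y$. We have just seen that $\Gamma(y)\le(y+c)/\delta$. Also, $\Gamma(y)\le EM-EN=\rho L/\delta+O(\sqrt L)$. Thus, uniformly in $y$,

$$
\Gamma(y)\le\frac{(1+o(1))\min(y,\rho L)+c}{\delta}.
$$

The quantity $h(X_k-W_k)$ is zero for $k<M$ and equals $h(T_{\rm e})$ for $k=M$. Both the event $\{N<k\le M\}$ and the value of $W_k$ on it are determined by $\mathcal F_{k-1}$. Consequently,

$$
J_3=\frac1LE\Bigl[\int_0^Xh'(X-y)\,\Gamma(y)\,dy;\ X>K\Bigr].
$$

The constant $c/\delta$ in the bound on $\Gamma$ contributes $O(1/K)$, because $h(x)/L\le x^2(1/L+2/K)$ for $x>K$. For the main term, integration by parts gives

$$
\int_0^xh'(x-y)\min(y,\rho L)\,dy=\int_0^{\rho L}h(x-w)\,dw=\delta L^3B(x/L).
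$$

Since $B(g)\le(1+\rho)g^2/\delta$, the factor $1+o(1)$ adds only $o(1)$, and

$$
J_3\le L^2E[B(X/L);X>K]+o(1).\tag{20}
$$

By (18) and (20), $J_1+J_3\le v(\kappa_2+\rho/\delta)+o(1)$. Substituting this and (19) in (16),

$$
\Delta\le\delta+\kappa_1(\sigma^2-v)+\kappa_2v+o(1).\tag{21}
$$

So variance placed in short steps earns at most $\kappa_1$ per unit, and variance placed in long steps at most $\kappa_2$. Together with (9), (10) and (13), this proves the main result.

**Theorem 1.** *In the model of Sect. III, with $\lambda$, $\rho\in(0,1)$ and $\sigma>0$ fixed, the limit (1) holds.*

### B. Conventional Coalescers

Call a coalescer *conventional* if it chooses a timer $V$ and a threshold $Q$ before each cycle and wakes up at the earlier of two instants. One is $V$. The other lies in $[a_Q,a_Q+d]$, where $d$ does not depend on $\tau$. The order is postponed if the sleep transition is still running. Either parameter may be infinite, and both may depend on earlier cycles. This class includes the static, joint and dynamic techniques of [1], as well as that of Sect. IV.

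For these coalescers (18) can be improved. In the $k$-th term of (17), with $k\le L$, we discard the following events, all of which belong to $\mathcal F_{k-1}$:

- $\{a_k\le T_{\rm s}\}$ and $\{k\ge Q,\ a_k\le a_Q+d\}$. Their probabilities sum to $O(1)$ over $k$, by Lorden's inequality and Wald's identity for the arrival times.
- $\{V+T_{\rm w}<L-L^{4/5}\}$. For large $L$ it implies $W_{\rm f}<L-L^{4/5}$, so its probability is $o(1)$ by (15).
- $\{Y_{k-1}>\delta k+L^{4/5}\}$. Its probability is $O(L^{-3/5})$ by Chebyshev's inequality.

Each probability is multiplied by $O(1/L)$, so the discarded total is $o(1)$.

In the remaining cases with $M=N=k$, the timer caused the wake-up, and

$$T_{\rm e}=Y_k-V-T_{\rm w}\le X_k-(L-\delta k)+2L^{4/5}.$$

Repeating the Riemann sum argument with this bound replaces $A$ by

$$
\tilde A(g)=\int_0^1\bigl[2\delta n(g-1+\delta n)-(1-\delta n)^2\bigr]_+dn\le\frac1\delta\int_\rho^12(g-w)_+\,dw .
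$$

Then $\delta(\tilde A+B)\le(1+\rho)g^2$. So (21) holds with $1/\delta<\kappa_1$ in place of $\kappa_2$. With (10), we obtain the following.

**Theorem 2.** *Under the assumptions of Theorem 1, restrict $L^*$ to conventional coalescers with a fixed $d\ge c$. Then (1) holds with $\kappa_1$ in place of $\max\{\kappa_1,\kappa_2\}$.*

### C. Arbitrary Target Delays

A coalescer can arrange for its cycles to end on long steps only by letting their size fluctuate, and (5) charges for that fluctuation. We now quantify this trade-off.

Let $M'$ be an independent copy of $M$, and let $u_k(x)=P(M=k\mid X_k=x)$. Since $\{M\ge k\}$ is independent of $X_k$, we have $0\le u_k\le P(M\ge k)$. Also, $Eu_k(X)=P(M=k)$. For $j\le k$ it follows that

$$
\operatorname{cov}(u_j(X),u_k(X))\le P(M=j)P(M>k).
$$

Hence, for every $n$,

$$
\operatorname{Var}\sum_{k\le n}ku_k(X)\le2\sum_{j\le k}jk\,P(M=j)P(M'>k)\le2E[MM'(M'-M)_+].
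$$

Moreover, $E[M(X_M-\delta);M\le n]=E[(X-\delta)\sum_{k\le n}ku_k(X)]$. Applying the Cauchy–Schwarz inequality and letting $n\to\infty$,

$$
E[M(X_M-\delta)]\le\sigma\sqrt{E[MM'|M-M'|]}.\tag{22}
$$

Write $m=EM$, $s^2=\operatorname{Var}M$, $y=M-m$ and $y'=M'-m$. We expand $MM'=m^2+m(y+y')+yy'$ and use three estimates:

- $E|y-y'|\le2s/\sqrt3$, which is Plackett's inequality for two i.i.d. variables [16].
- $E[(y+y')|y-y'|]\le2s^2$, by the Cauchy–Schwarz inequality.
- $E[yy'|y-y'|]=-2\int(E[y;y>t])^2dt\le0$, because $|y-y'|=\int(\mathbf 1_{y>t}-\mathbf 1_{y'>t})^2dt$ and $Ey=0$.

The expectation under the root in (22) is thus at most $2m^2s/\sqrt3+2ms^2$. Put $z=\delta s$ and use $T_{\rm e}\le X_M$ in (5):

$$
\Delta\le\delta+2\sqrt{\nu\Bigl(\frac{2z}{\sqrt3}+\frac{2z^2}L\Bigr)}-\frac{z^2}L .
$$

For any $\gamma>0$ we have $2\sqrt{\nu x}\le(\gamma+2)\nu+x/(\gamma+2)$. Hence

$$
\Delta\le\delta+(\gamma+2)\nu+\frac{2z/\sqrt3-\gamma z^2/L}{\gamma+2}\le\delta+2\nu+\gamma\nu+\frac{L}{3\gamma^2}.
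$$

Choosing $\gamma^3=2L/(3\nu)$ gives (2). For bounded $\nu$, (2) forces $L\le2\tau+O(\tau^{1/3})$. Its last term is then at most $(1+o(1))(9\nu^2\tau/2)^{1/3}$, and $(9/2)^{1/3}<1.651$. Combining this with (14) yields the last result.

**Theorem 3.** *In the model of Sect. III, every coalescer with $\overline W\le\tau$ satisfies (2). If $\lambda$ and $\sigma>0$ are fixed and $\rho=o(\tau^{-2/3})$, then for all sufficiently large $\tau$,*

$$
1.635\le\frac{L^*(\tau)-2\tau}{(\lambda^2\sigma^4\tau)^{1/3}}\le1.651 .
$$

## VII. Evaluation

### A. The Critical Load

We now show that the two regimes of Theorem 1 are separated by a single load. Let $H(\rho,g)=\delta(A+B)-2g^2$. Then $\kappa_2>\kappa_1$ exactly when $H>0$ for some $g>0$.

Suppose that $H\ge0$ and put $t=g-\rho$. From (11), $\delta B\le(1+\rho)g^2-t_+^2$. It follows that $A>0$, that $t>0$ and that $A\ge g^2+t^2$. By (12), $q_\rho\le2\delta nt\le t^2+\delta^2n^2$, so

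$$
g^2\le\delta^2\int_{n_0}^1n^2\,dn .
$$

On the other hand, $\delta A=\int_0^\delta[2u(g-\rho u/\delta)-(1-u)^2]_+du$. Differentiating this and $\delta B$ at fixed $g$,

$$
\partial_\rho H=-(2\delta t-\rho^2)-2\delta\int_{n_0}^1n^2dn+(t^2+2t)=g^2-2\delta\int_{n_0}^1n^2dn<0 .
$$

Thus $H$ decreases in $\rho$ wherever it is nonnegative. If it is positive at one load, it is positive at all smaller loads.

For $g>\rho$, (12) also gives $\delta A\le\int_0^\infty(2\delta t-y^2)_+dy=\frac23(2\delta t)^{3/2}$. The ratio $t^{3/2}/g^2$ is largest at $g=4\rho$, so

$$
A(g)/g^2\le\sqrt{3\delta/(8\rho)}.\tag{23}
$$

Since $H\ge0$ requires $A>g^2$, it requires $\rho<3/11$.

Finally, take $g=4\rho$ and $n=1-y\sqrt\rho$. As $\rho\to0$, we have $q_\rho/\rho\to6-y^2$, and Fatou's lemma shows that (23) is asymptotically attained. As $B/g^2$ stays bounded, $\kappa_2\sim\sqrt{3/(8\rho)}$.

Therefore, **there is a load $\rho^*\in(0,3/11]$ such that $\kappa_2>\kappa_1$ if and only if $\rho<\rho^*$.** By Theorems 1 and 2, these are exactly the loads at which conventional coalescers miss the limit. Numerical evaluation of (13) gives $\rho^*\approx0.0645$. No proof relies on this value.

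### B. Comparison with the Previous Bound

For constant frame sizes, the bound in [1, Sect. VII] reads

$$
L<\eta+\sqrt{\eta^2+2\sigma^2+\delta^2},\qquad\eta=\tau-c/2+\sigma^2+\delta .
$$

For large $\tau$ it has the form (1) with coefficient $(1-2\rho)/(1-\rho)$. This is smaller than the true coefficient at every load, as the table illustrates. The first three entries for the true coefficient rely on numerical evaluation.

| Load $\rho$ | 0.01 | 0.05 | 0.1 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| All coalescers (Theorem 1) | 5.6 | 2.4 | 2.1 | 3 | 11 |
| Conventional coalescers (Theorem 2) | 2.0 | 2.1 | 2.1 | 3 | 11 |
| Bound in [1] | 0.99 | 0.95 | 0.89 | 0 | −8 |

The derivation in [1] treats the last interarrival time of a cycle as a typical one and obtains $ET_{\rm e}<\delta$. That interarrival time is selected for being long. Already for Poisson traffic, $ET_{\rm e}=1$.

The discrepancy also appears at ordinary delays. Consider back-to-back 1500-byte frames on a 10 Gb/s link, each followed by a 60 µs pause with probability $1/50$. This is the traffic of Sect. IV with $\rho=1/2$. Use a plain timer with $V+T_{\rm w}=60$ µs. Each cycle then contains two trains, whose frames wait 60 µs and 0 µs, respectively. (Lengthening the timer slightly avoids the tie at the start of the second train.)

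Hence $\overline W=30$ µs and $L=120$ µs. With $T_{\rm s}+T_{\rm w}=7.36$ µs, the interface sleeps for 112.6 µs per cycle, whereas the bound in [1] allows only 56.1 µs.

## VIII. Recommendations

For renewal traffic of which only two moments are known, (2) and (3) should be used to bound the attainable savings. Equation (1) is more precise, but it is only a limit.

When the target delay is large and the moments are fixed, all the corrections found here are small compared with $2\tau$. They do not undermine the case made in [1] for simple timers in that setting.

An inactivity timer is worth evaluating on lightly loaded links whose traffic has occasional long pauses. At small fixed loads, the most favorable pauses last about four times as long as it takes to send a full backlog. The gain depends on this matching of scales. If a single traffic distribution is kept fixed while $\tau\to\infty$, then $v\to0$ in (21) and the coefficient cannot exceed $\kappa_1$. We make no claim about the gain on measured traces.

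## IX. Conclusions

For GI/G/1 traffic with given rate, load and variance, we have determined the longest average sleeping period of an EEE coalescer, up to an error that vanishes as the target delay grows. Above a critical load, the limit is attained by frame trains and an aligned counter. Below it, conventional coalescers fall short, and the limit is attained by rare long pauses and a silence-based coalescer.

We have also proved a bound for every target delay, whose cube-root term has the right order when the load vanishes fast enough. The exact constant of that term remains open within the interval $[1.635,\,1.651]$, as does the exact value of $L^*(\tau)$ at finite delays.
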